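# How to Cool Boltzmann Exploration: Sharp Regret with Heavy Tails and Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann exploration fits a reward model and samples from the softmax of its predictions at a falling temperature. We analyze this rule, with no bonus or other modification, in stochastic contextual bandits with $K$ actions, a general reward class $\mathcal F$, and rewards that have only a finite $p$-th moment, $p\in(1,2]$. Our main result is an explicit formula for the worst-case regret of a cooling schedule under a standard regression guarantee. It is an upper bound for every schedule, and it is tight up to a constant for every schedule that cools at least polynomially. An inverse temperature that grows linearly in time is optimal. For $p<2$ its regret is of order $(K\log K\log|\mathcal F|)^{1-1/p}T^{1/p}$, which is minimax optimal up to factors of $\log K$. For bounded rewards and ordinary least squares, the regret of the best cooling schedule is of order $\sqrt{KT\log K\log|\mathcal F|}\,(\log T)^{1/4}$, and every factor is necessary. Square-root and geometric cooling do no better than explore-then-commit, however they are tuned.

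## 1 INTRODUCTION

A simple way to make a recommendation or allocation system explore is to pass its reward predictions through a softmax and lower the temperature over time. This rule works with any regression model and needs no uncertainty estimates. Its action probabilities are explicit, so its logs can be used for inverse propensity weighting (IPW).

Theory has given the rule little support. Cesa-Bianchi et al. (2017) showed that natural schedules fail with two arms, and concluded that the rule is no more effective than $\varepsilon$-greedy. Park et al. (2026) proposed H-BE, a Boltzmann policy with minimax regret under heavy-tailed rewards. H-BE, however, applies the softmax to an upper confidence bound, and the bonus does the exploring. That bonus depends on per-arm counts, which a general reward model does not provide. Their IPW guarantee also assumes a lower bound on the propensities that the policy does not enforce.

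This leaves two questions. Can the softmax do the exploring itself, even with heavy tails and a general reward model? If so, which temperature schedules work? We answer both.

- We give a formula for the worst-case regret of a cooling schedule, with matching upper and lower bounds (Theorems 4 and 5). For $p=2$, the lower bound is attained by exact least squares.
- We determine the best regret achievable by any cooling schedule, including all logarithmic factors (Corollary 6). A linear inverse temperature attains it with $O(\log T)$ refits. The same policy supports unbiased offline evaluation with no assumption on its propensities (Proposition 8).
- We find the regret exponent of every power schedule $\eta_t\propto t^\theta$ (Corollary 7). It is optimal exactly when $p-1\le\theta\le1$. With finite variance, the linear schedule is the only optimal power.

## 2 PRELIMINARIES

There are $K\ge2$ actions and $T\ge3$ rounds. In round $t$, a context $x_t\sim\mathcal D$ is drawn independently of the past. The learner sees it, selects $I_t\in[K]$, and receives $y_t$. Fix $p\in(1,2]$ and put $q=p/(p-1)$.

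**Assumption 1** (Heavy-tailed rewards). *Given the past and $(x_t,I_t)$, the reward $y_t$ has mean $f^*(x_t,I_t)$ and $p$-th absolute moment at most $\nu$.*

We rescale so that $\nu=1$, and hence $|f^*|\le1$. The gaps are $\Delta(x,a)=\max_bf^*(x,b)-f^*(x,a)$, and the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(x_t,I_t)$.

In round $t$ the learner holds a predictor $\hat f_t$ with values in $[-1,1]$, computed from earlier rounds, and uses a policy $\pi_t$. Let $X\sim\mathcal D$ be independent of the whole run, and define

$$\xi_t(a)=\hat f_t(X,a)-f^*(X,a),\qquad n_t(a)=\sum_{s\le t/2}\pi_s(a\mid X).$$

**Assumption 2** (Regression error). *For some $\beta\ge1$ and every $t\le T$, $\ \mathbb E\max_a n_t(a)|\xi_t(a)|^q\le\beta$.*

With a sum in place of the maximum and $q=2$, this is the usual guarantee for offline regression, required only on the first half of the past policies. It says nothing about actions that those policies avoid. Theorem 2 gives $\beta=O(\log(e|\mathcal F|))$ for a finite class $\mathcal F\ni f^*$.

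Throughout, $B=K\beta$ and $L=\log(eK)$. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $p$ and, where it appears, on $\theta$.

## 3 RELATED WORK

We discuss (i) Boltzmann exploration and (ii) contextual bandits with regression.

**Boltzmann Exploration.** Cesa-Bianchi et al. (2017) proved linear regret for inverse temperatures that exceed $2\log t$ from the first round. Their positive result for the plain rule requires the gap. Our schedules use the horizon and start much hotter, so there is no conflict. Other guarantees change the rule, using arm-dependent temperatures (Cesa-Bianchi et al., 2017; Bian and Jun, 2022), pure exploration phases (Gupta et al., 2019), or bonuses (Park et al., 2026). Overman and Bayati (2026) bound the Bayes regret of the plain rule when near-optimal arms are abundant. Wang et al. (2026) study greedy sampling for a KL-regularized objective.

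**Contextual Bandits with Regression.** For bounded rewards, regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ is attained by elimination (Agarwal et al., 2012), inverse gap weighting (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), and counterfactual bonuses (Xu and Zeevi, 2020; Levy and Mansour, 2026). From the last two papers we borrow the device of summing past action probabilities at a fixed context. Ye et al. (2025) treat finite-variance rewards by optimism under an eluder-dimension condition.

The closest result is by Attias et al. (2026), who show that policy optimization needs no bonus. Their exponential-weights update accumulates past predictors, whereas the Boltzmann rule uses only the latest one. We obtain smaller logarithmic factors, cover infinite variance, and prove matching lower bounds schedule by schedule. We do not improve on the rate of inverse gap weighting for bounded rewards.

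**Table 1:** Regret guarantees. Our lower bounds hold over all cooling schedules, in the range given in Corollary 6.

| Algorithm | Setting | Exploration | Regret |
|---|---|---|---|
| Cesa-Bianchi et al. (2017) | no context, $p=2$ | one temperature per arm | $O(\sqrt{KT}\log K)$ |
| Park et al. (2026) | no context, $p\le2$ | bonus | $O(K^{1/q}T^{1/p})$ |
| Simchi-Levi and Xu (2022) | contextual, bounded | inverse gap weighting | $\tilde O(\sqrt{KT\beta})$ |
| Attias et al. (2026) | contextual, bounded | accumulated predictors | $O(\sqrt{KT\beta}\log^{3/2}(KT))$ |
| This paper | contextual, bounded | plain softmax | $\Theta(\sqrt{KT\beta\log K}\log^{1/4}T)$ |
| This paper | contextual, $p<2$ | plain softmax | $\Theta((K\beta\log K)^{1/q}T^{1/p})$ |

## 4 METHOD AND GUARANTEES

### 4.1 Algorithm

A *cooling schedule* is a deterministic sequence $0\le\eta_1\le\dots\le\eta_T$. It may depend on $T,K,\beta$ and $p$.

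> **Algorithm 1** Boltzmann exploration with schedule $\eta$
>
> For $t=1,\dots,T$:
> 1. Obtain $\hat f_t$ and observe $x_t$.
> 2. Set $\pi_t(a\mid x)=e^{\eta_t\hat f_t(x,a)}\big/\sum_be^{\eta_t\hat f_t(x,b)}$.
> 3. Sample $I_t\sim\pi_t(\cdot\mid x_t)$ and observe $y_t$.

Let $\mathcal F\ni f^*$ be a finite class of functions with values in $[-1,1]$. For bounded rewards we use least squares over $\mathcal F$. For heavy tails we use robust pairwise comparisons, an idea taken from Audibert and Catoni (2011) and Baraud et al. (2017).

**Definition 1** (Clipped estimator). *Let $\kappa=2^{-(p+2)/(p-1)}$, and let $\mathrm{clip}$ be the projection onto $[-1,1]$. Writing $f_s=f(x_s,I_s)$, set*

$$D_n(f,g)=\sum_{s\le n}\mathrm{clip}\Big(\kappa\,\mathrm{sgn}(g_s-f_s)\,|g_s-f_s|^{q-1}\big(y_s-\tfrac{f_s+g_s}2\big)\Big).$$

*The clipped estimator minimizes $\max_{g\in\mathcal F}D_n(f,g)$ over $f\in\mathcal F$. Ties are broken by an ordering supplied with $\mathcal F$.*

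**Theorem 2.** *Let $\hat f_t$ be fitted to the first $n$ rounds, for a deterministic $n=n(t)$ with $\lfloor t/2\rfloor\le n<t$. Then Assumption 2 holds:*

*(a) for least squares and rewards in $[-1,1]$, with $p=2$ and $\beta=16\log(e|\mathcal F|)$;*

*(b) for the clipped estimator under Assumption 1, with $\beta=C\log(e|\mathcal F|)$;*

*(c) for a single context with i.i.d. rewards on each arm, using the truncated means of Lemma 13 projected onto $[-1,1]$, with $\beta=C\log(KT)$.*

The proof is in Appendix B. In particular, it suffices to refit after rounds $1,2,4,\dots$. Part (c) is the setting of Park et al. (2026).

### 4.2 Main Results

Let $\mathcal R(\eta)$ be the supremum of the regret of Algorithm 1 over all environments and predictors that satisfy Assumptions 1 and 2.

**Definition 3.** *For $j\ge0$, let $Q_j$ be the first round with $\eta_t>2^j$, or $T+1$ if there is none. Put*

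$$\omega_j=\frac{B\,2^{jq}}{Q_j},\qquad u_j=2^{-j}\min\{1,\omega_j\},\qquad U=\Big(\sum_{j\ge0}u_j^p\Big)^{1/p},$$

$$\mathrm{Hot}(\eta)=\max_{t\le T}\ t\min\{1,L/\eta_t\},\qquad \mathrm{Cold}(\eta)=TU.$$

*For $\theta>0$, the schedule is $\theta$-regular if $\eta_t/t^\theta$ is nondecreasing for $t\ge Q_0$.*

The term $\mathrm{Hot}$ is the cost of randomizing when the predictions are perfect. The term $\mathrm{Cold}$ is the cost of errors that are never corrected. An action underestimated by $2^{-j}$ is rarely sampled after round $Q_j$, and Assumption 2 permits such an error on a fraction $\omega_j$ of the contexts.

**Theorem 4** (Upper bound). *Every cooling schedule satisfies*

$$\mathcal R(\eta)\le12\,\mathrm{Hot}(\eta)+C\,\mathrm{Cold}(\eta).$$

**Theorem 5** (Lower bound). *Let $\eta$ be any cooling schedule, and let $\bar\eta\le\eta$ be a $\theta$-regular cooling schedule.*

*(a) $\mathcal R(\eta)\ge c\,(\mathrm{Hot}(\eta)+\mathrm{Cold}(\bar\eta))$.*

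*(b) Suppose $p=2$ and $C\log T\le\beta\le T/2$. Then least squares, refitted every round, incurs the regret in (a) on an instance with rewards in $[-1,1]$, $f^*\in\mathcal F$ and $\log|\mathcal F|\le\beta$.*

*(c) For every $p$, the clipped estimator, refitted every round, incurs regret at least $c\,(\mathrm{Hot}(\eta)+T\max_ju_j(\bar\eta))$ on an instance with $f^*\in\mathcal F$ and $\log|\mathcal F|\le\beta$.*

The proofs are in Appendices C and D. Taking $\bar\eta=\eta$ shows that every regular schedule satisfies

$$\boxed{\ \mathcal R(\eta)\asymp\mathrm{Hot}(\eta)+\mathrm{Cold}(\eta)\ }\tag{1}$$

uniformly in $K$, $\beta$ and $T$. Allowing $\bar\eta\le\eta$ lets us optimize over irregular schedules as well.

**Corollary 6** (The optimal schedule). *Let $\Lambda=1$ if $p<2$ and $\Lambda=\sqrt{\log T}$ if $p=2$, and put*

$$R^\star=(K\beta L)^{1/q}(T\Lambda)^{1/p}.$$

*The schedule $\eta_t=Lt/R^\star$ has $\mathcal R(\eta)\le CR^\star$. If $K\beta L^{q+1}\le\sqrt T$, every cooling schedule has $\mathcal R(\eta)\ge cR^\star$. This lower bound is attained, with $\log|\mathcal F|\le\beta$, by the clipped estimator if $p<2$, and by least squares if $p=2$ and $\beta\ge C\log T$.*

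For comparison, every algorithm has worst-case regret $\Omega((K\log|\mathcal F|/\log K)^{1/q}T^{1/p})$ (Appendix F). So for $p<2$, plain Boltzmann exploration has the optimal dependence on both $T$ and $|\mathcal F|$.

H-BE also uses a linear inverse temperature, but with a constant slope, for which $\mathrm{Cold}$ is of order $T$. By Theorem 2(c), a smaller slope replaces its bonus at only a logarithmic cost.

**Corollary 7** (Power and geometric schedules). *Fix $K$ and $\beta$, and let constants depend on them. Among the schedules $\eta_t=\gamma t^\theta$, the best choice of $\gamma=\gamma(T)$ gives $\mathcal R(\eta)\asymp T^{\alpha(\theta)}$, up to a logarithmic factor when $\theta=p-1$, where*

$$\alpha(\theta)=\begin{cases}1/(1+\theta),&0<\theta\le p-1,\\[2pt] 1/p,&p-1\le\theta\le1,\\[2pt] \dfrac{q\theta-1}{(q+1)\theta-1},&\theta\ge1.\end{cases}$$

*Every geometric schedule $\eta_t=\eta_0e^{\lambda t}$ with $0<\eta_0\le1/e$ and $\lambda>0$ has $\mathcal R(\eta)\ge cT^{q/(q+1)}/\log T$.*

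Both corollaries are proved in Appendix E. It is tempting to match the temperature to the statistical error $t^{-1/q}$. That choice gives the explore-then-commit exponent $q/(q+1)$, which is $2/3$ for $\eta_t\propto\sqrt t$ and $p=2$.

We close with offline evaluation. For a fixed target policy $\pi^{\rm tar}$, let $V=\mathbb E\sum_a\pi^{\rm tar}(a\mid X)f^*(X,a)$.

**Proposition 8.** *Suppose $m=Q_0-1\ge1$. Under Assumption 1 alone, the estimator*

$$\hat V=\frac1m\sum_{t\le m}\frac{\pi^{\rm tar}(I_t\mid x_t)}{\pi_t(I_t\mid x_t)}\,y_t$$

*is unbiased, and $\mathbb E|\hat V-V|\le4(e^2K/m)^{1/q}$.*

The optimal schedule has $m=\min\{T,\lfloor R^\star/L\rfloor\}$, so the error decays polynomially in $T$ for every target. The proof is in Appendix F.

## 5 REGRET ANALYSIS

We follow the run at the independent context $X$, and write $\pi_t(a)=\pi_t(a\mid X)$ and $\Delta_a=\Delta(X,a)$. Since $x_t$ is independent of $\pi_t$,

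$$R(T)=\mathbb E\sum_{t\le T}\langle\pi_t,\Delta\rangle.\tag{2}$$

An error is harmless when it is small compared with the gap of its action. We therefore track

$$z_t=\max\{|\xi_t(a)|:\ |\xi_t(a)|>\Delta_a/4\}\in[0,2],$$

with $z_t=0$ if the set is empty. Then

$$|\xi_t(a)|\le\Delta_a/4+z_t\quad\text{for all }a.\tag{3}$$

The analysis rests on two pathwise lemmas. Let $\phi(v)=\log\sum_ae^{-v\Delta_a}$ and $\psi=-\phi'$. Thus $\psi(v)$ is the one-round regret of a softmax with exact predictions and inverse temperature $v$.

**Lemma 9.** *For every $t$, $\ \langle\pi_t,\Delta\rangle\le3\psi(\eta_t/2)+8z_t$.*

Call round $t$ *bad* if $\eta_tz_t>2$. Let $\tau$ be the first $s\le T$ such that more than half of the rounds $1,\dots,s$ are bad, with $\tau=\infty$ if there is none. Put

$$w_t=\max_a\,(1+Kn_t(a))\,|\xi_t(a)|^q,\qquad\text{so that}\qquad\mathbb Ew_t\le2^q+B\le CB.\tag{4}$$

**Lemma 10.** *If $2^{-j}<z_t\le2^{1-j}$, then $2^{-jq}\min\{t,\tau,Q_j\}\le Cw_t$.*

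### 5.1 Proof Sketch of Theorem 4

The terms $\psi(\eta_t/2)$ in Lemma 9 sum to $O(\mathrm{Hot})$, so it remains to bound $\mathbb Ez_t$. We cannot show that every context is explored, because some are not. We control the distribution of the time $\tau$ at which exploration fails.

Lemma 10 is used twice. Up to time $\tau$, it shows that a bad round requires a large $w_t$. Few contexts can therefore fail early, and $\mathbb E\tau^{1-p}\le CB^{1-p}U^p$. After time $\tau$, it shows that the samples already collected still limit the error. Hölder's inequality combines these two facts.

**Remark.** Errors at different scales share one budget of $q$-th powers, so their costs add in the dual norm $\ell_p$. Under a linear schedule, $u_j$ is proportional to $2^{j(q-2)}$ up to a cutoff. If $p<2$, one scale dominates. If $p=2$, about $\log T$ scales contribute equally and $\mathrm{Cold}$ gains a factor $\sqrt{\log T}$. Balancing it against $\mathrm{Hot}$ gives $(\log T)^{1/4}$.

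## 6 CONCLUSION

Plain Boltzmann exploration is nearly minimax optimal with general reward models and heavy tails, and formula (1) identifies which regular schedules achieve this. The results assume i.i.d. contexts, and the optimal schedule uses $T,p,\nu$ and $\beta$. We make no claim that the clipped estimator is efficient to compute for large classes. Schedules that reheat or depend on the data are outside our lower bounds.

## A Auxiliary Lemmas

We use three standard inequalities.

- *Ville.* A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
- *McDiarmid (1989).* If a function of $n$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(nb^2)}$.
- *von Bahr and Esseen (1965).* Martingale differences satisfy $\mathbb E|\sum Y_t|^p\le2\sum\mathbb E|Y_t|^p$.

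**Lemma 11.** *Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the following events has probability at most $e^{-x}$:*

$$\Big\{\exists n:\sum_{t\le n}Y_t>2\sum_{t\le n}\bar Y_t+x\Big\},\qquad\Big\{\exists n:\sum_{t\le n}\bar Y_t>2\sum_{t\le n}Y_t+2x\Big\}.$$

*Proof.* On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$ are supermartingales, and Ville's inequality applies. □

**Lemma 12.** *Fix $k\in\mathbb R$. For $0<a\le1$, the $\ell_p$ norm of $(\min\{2^{-j},a2^{jk}\})_{j\ge0}$ is of order $a^{1/(k+1)}$ if $k>0$, of order $a\log^{1/p}(e/a)$ if $k=0$, and of order $a$ if $k<0$. The constants depend on $p$ and $k$.*

*Proof.* For $k\ge0$, split the sum where $2^{-j(k+1)}=a$. Both parts are geometric sums, except that the first is constant when $k=0$. For $k<0$, the first term is $a$ and the $j$-th is at most $a2^{jk}$. □

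**Lemma 13** (Bubeck et al., 2013, Lemma 1). *Let $Y_1,\dots,Y_N$ be i.i.d. with mean $\mu$ and $\mathbb E|Y_1|^p\le1$. The truncated mean $\hat\mu=\frac1N\sum_kY_k\mathbf 1\{|Y_k|^p\le k/\log(1/\delta)\}$ satisfies $N|\hat\mu-\mu|^q\le C\log(1/\delta)$ with probability at least $1-2\delta$.*

In Theorem 2(c) we take $\delta=(KT)^{-3}$, and $\hat\mu=0$ for an unplayed arm.

## B Proof of Theorem 2

Define

$$d_n(g)=\sum_{s\le n}\int\sum_a\pi_s(a\mid x)\,|g-f^*|^q(x,a)\,d\mathcal D(x).$$

For (a) and (b), it suffices to bound $\mathbb Ed_n(\hat f)$. Fix $g\in\mathcal F$ and a round $s$, and write $h=g_s-f^*_s$.

**(a)** Let $Y_s=(g_s-y_s)^2-(f_s^*-y_s)^2=h^2-2h(y_s-f^*_s)$. Given the past and $(x_s,I_s)$, Hoeffding's lemma yields

$$\mathbb Ee^{-Y_s/4}\le e^{-h^2/8}\le1-h^2/16.$$

Averaging over $(x_s,I_s)$ shows that $\exp(d_n(g)/16-\sum_{s\le n}Y_s/4)$ is a supermartingale. The least squares solution has $\sum Y_s\le0$. Summing over $g$ gives $\mathbb Ee^{d_n(\hat f)/16}\le|\mathcal F|$, and Jensen's inequality finishes the proof.

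**(b)** For every real $v$, $e^{\mathrm{clip}(v)}\le1+v+|v|^p$. For $|v|\le1$ this follows from $e^v\le1+v+v^2$. The right side is at least $3$ for $v>1$ and at least $1$ for $v<-1$.

Let $v$ be the argument of the $s$-th clip in $D_n(f^*,g)$. Given the past and $(x_s,I_s)$,

$$\mathbb Ev=-\tfrac\kappa2|h|^q,\qquad\mathbb E|v|^p\le(2\kappa)^p|h|^q=\tfrac\kappa4|h|^q.$$

So $M_n(g)=\exp(D_n(f^*,g)+\kappa d_n(g)/4)$ is a supermartingale. Let $Z=\log\sum_gM_n(g)$. Then $\mathbb EZ\le\log|\mathcal F|$, and $D_n(f^*,g)+\kappa d_n(g)/4\le Z$ for all $g$. By antisymmetry of $D_n$ and the definition of $\hat f$,

$$\tfrac\kappa4d_n(\hat f)\le Z+D_n(\hat f,f^*)\le Z+\max_gD_n(f^*,g)\le2Z.$$

Taking expectations gives the claim.

**(c)** Let $N_a$ count the plays of $a$ in the first $n$ rounds. Apply Lemma 13 to every arm and sample size, and Lemma 11 to every arm. Outside an event of probability $3KT\delta$, every $a$ satisfies

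$$N_a|\xi_t(a)|^q\le C\log(1/\delta),\qquad n_t(a)\le2N_a+2\log(1/\delta).$$

Since $|\xi_t|\le2$, this gives $\max_an_t(a)|\xi_t(a)|^q\le C\log(KT)$. The exceptional event contributes at most $2^qT\cdot3KT\delta\le C$. □

## C Proof of Theorem 4

### C.1 Proof of Lemma 9

The function $\psi$ is nonincreasing with values in $[0,2]$. Because $\phi(0)=\log K$ and $\phi\ge0$, we also have $\int_0^\infty\psi\le\log K$.

Drop the index $t$. If $\eta=0$, then $\langle\pi,\Delta\rangle=\psi(0)$. Otherwise let $\rho\propto e^{-\eta\Delta}$, so that $\langle\rho,\Delta\rangle=\psi(\eta)$.

For a vector $v$, the maximum of $\mathrm{Ent}(\mu)+\langle\mu,v\rangle$ over distributions $\mu$ is $\log\sum_ae^{v_a}$, where $\mathrm{Ent}$ is Shannon entropy. It is attained at $\mu\propto e^v$. Since $\pi\propto e^{\eta(\xi-\Delta)}$,

$$\mathrm{Ent}(\pi)+\eta\langle\pi,\xi-\Delta\rangle\ge\phi(\eta)+\eta\langle\rho,\xi\rangle,$$

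$$\mathrm{Ent}(\pi)-\tfrac\eta2\langle\pi,\Delta\rangle\le\phi(\eta/2)\le\phi(\eta)+\tfrac\eta2\psi(\eta/2).$$

Subtracting and using (3),

$$\langle\pi,\Delta\rangle\le\psi(\eta/2)+2\langle\pi-\rho,\xi\rangle\le\psi(\eta/2)+\tfrac12\langle\pi,\Delta\rangle+\tfrac12\psi(\eta)+4z.$$

Rearranging proves the lemma. □

### C.2 Proof of Lemma 10

Let $a$ attain the maximum defining $z_t$. Then $|\xi_t(a)|>2^{-j}$ and $\Delta_a<8\cdot2^{-j}$. By (3), in every round $s$ and for every action $b$,

$$\hat f_s(X,b)-\hat f_s(X,a)\le\tfrac54\Delta_a+2z_s.$$

If $s<Q_j$ and round $s$ is not bad, $\eta_s$ times the right side is at most $14$. In that case $\pi_s(a)\ge e^{-14}/K$.

Let $m=\min\{t,\tau,Q_j\}$ and $k=\lfloor m/2\rfloor$. Then $k\le t/2$ and $k<Q_j$. Since $k<\tau$, at least $k/2$ of the first $k$ rounds are not bad. Hence

$$1+Kn_t(a)\ge1+e^{-14}k/2\ge e^{-14}m/4,$$

and $w_t\ge e^{-14}m\,2^{-jq}/4$. □

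### C.3 Completing the proof

**Step 1: Exact predictions.** Let $H=\mathrm{Hot}(\eta)$. Its definition implies

$$\eta_t\ge Lt/H\qquad\text{for }t>H.\tag{5}$$

Therefore $\sum_t\psi(\eta_t/2)\le2H+(2H/L)\int_0^\infty\psi\le4H$. By (2) and Lemma 9, it remains to show that $\sum_t\mathbb Ez_t\le CTU$.

**Step 2: The last relevant scale.** Let $J$ be the first $j$ with $\omega_j\ge1$. It exists because $Q_j\le T+1$. If $J=0$, then $U\ge1$ and there is nothing to prove. Otherwise $Q_J\ge Q_{J-1}$ gives $\omega_J\le2^q\omega_{J-1}<2^q$. Consequently

$$2^{-j}\omega_j\le2^qu_j\quad(j\le J),\qquad U\ge u_J=2^{-J}\ge\tfrac12\big(B/(T+1)\big)^{1/q}.\tag{6}$$

**Step 3: Early failure is rare.** We claim that

$$\mathbb P(t\le\tau\text{ and }t\text{ is bad})\le C\sum_{j\le J:\ Q_j\le t}\omega_j.\tag{7}$$

For $t\ge Q_J$ this holds because $\omega_J\ge1$. Suppose $t<Q_J$ and the event occurs. Choose $j$ with $2^{-j}<z_t\le2^{1-j}$. Then $\eta_t>2/z_t\ge2^j$, so $Q_j\le t\le\tau$ and $j<J$. Lemma 10 gives

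$$w_t\ge c\,2^{-jq}Q_j=cB/\omega_j.$$

Markov's inequality, (4), and a union bound over $j$ prove (7).

If $\tau<\infty$, more than $\tau/2$ of the rounds $t\le\tau$ are bad. Thus

$$\tau^{1-p}\le2\sum_tt^{-p}\,\mathbf 1\{t\le\tau,\ t\text{ is bad}\},$$

and this also holds when $\tau=\infty$. Use (7), the identity $Q_j=B2^{jq}/\omega_j$, and (6) to obtain

$$\mathbb E\tau^{1-p}\le C\sum_{j\le J}\omega_jQ_j^{1-p}=CB^{1-p}\sum_{j\le J}(2^{-j}\omega_j)^p\le CB^{1-p}U^p.\tag{8}$$

**Step 4: Summation.** Suppose $2^{-j}<z_t\le2^{1-j}$, and consider which term attains the minimum in Lemma 10. If it is $Q_j$, then $1/\omega_j\le Cw_t/B$, so

$$z_t\le2u_j\max\{1,1/\omega_j\}\le C(1+w_t/B)U.$$

Adding the other two cases gives

$$z_t\le C(w_t/t)^{1/q}+C(w_t/\tau)^{1/q}+C(1+w_t/B)U.$$

By Hölder's inequality, (4) and (8),

$$\mathbb E(w_t/\tau)^{1/q}\le(\mathbb Ew_t)^{1/q}(\mathbb E\tau^{1-p})^{1/p}\le CU.$$

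Hence $\sum_t\mathbb Ez_t\le CB^{1/q}T^{1/p}+CTU$, which is at most $CTU$ by (6). □

## D Proof of Theorem 5

It suffices to prove the two terms of each bound on separate instances.

**Step 1: The term Hot.** Let $t$ attain the maximum defining $\mathrm{Hot}(\eta)$, and put $\delta=\min\{1,L/\eta_t\}$. Use one context, where action 1 pays $\delta$ and the others pay $0$. Take $\mathcal F=\{f^*\}$. In each round $s\le t$, a suboptimal action has probability at least $(K-1)/(K-1+eK)\ge1/7$. The regret is therefore at least $\mathrm{Hot}(\eta)/7$.

From now on, $Q_j,\omega_j,u_j$ and $U$ refer to $\bar\eta$, and $\epsilon\le1/16$ is a small constant. Regularity gives

$$\bar\eta_s\ge2^j(s/Q_j)^\theta\qquad\text{for }Q_j\le s\le T.\tag{9}$$

**Step 2: One context for each scale.** Let $\mathcal J=\{j\ge0:2^{-j}\ge U/4\}$ and $W=(\sum_{j\in\mathcal J}u_j^p)^{1/p}$. The omitted $u_j$ sum to at most $U/2$, so $W\ge U/2$.

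Give context $j\in\mathcal J$ probability

$$\mathcal D(j)=\epsilon\min\{1,\omega_j\}=\epsilon2^ju_j.$$

These probabilities sum to at most $\epsilon U\sum_{j\in\mathcal J}2^j\le8\epsilon$. All other contexts have $f^*=0$.

Put $\alpha_j=(u_j/W)^{p-1}$, so that $\sum_{\mathcal J}\alpha_j^q=1$ and $\sum_{\mathcal J}\alpha_ju_j=W$. At context $j$, action 1 pays $\alpha_j2^{-j}$ and the others pay $0$, without noise.

For $s\in[T]$, define a predictor $g_s$ by

$$g_s(j,1)=-(2^j\bar\eta_s)^{-1/2}\quad\text{if }j\in\mathcal J\text{ and }\bar\eta_s>2^j,$$

and $g_s=0$ otherwise. Then

$$2^j|g_s-f^*|(j,1)=\alpha_j+(2^j/\bar\eta_s)^{1/2}\,\mathbf 1\{\bar\eta_s>2^j\}.$$

The second term is geometric in $j$ and at most $1$, so

$$\sum_{j\in\mathcal J}2^{jq}|g_s-f^*|^q(j,1)\le C\qquad\text{for every }s.\tag{10}$$

Put $\lambda=2^{19}$. Call round $t$ *timely* if $\hat f_t$ agrees on $\mathcal J\times[K]$ with some $g_s$ such that $t/\lambda\le s\le t$. In a timely round $\pi_t(1\mid j)\le1/K$, so the conditional expected regret is at least

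$$\tfrac12\sum_{j\in\mathcal J}\mathcal D(j)\,\alpha_j2^{-j}=\epsilon W/2\ge\epsilon U/4.\tag{11}$$

If in addition $t\ge\lambda Q_j$, then $s\ge Q_j$. Using $\eta_t\ge\bar\eta_s$ and (9),

$$\pi_t(1\mid j)\le\frac2K\exp\big(-(\bar\eta_s/2^j)^{1/2}\big)\le\frac2K\exp\big(-(t/(\lambda Q_j))^{\theta/2}\big).$$

The sum of $\pi_t(1\mid j)$ over timely rounds is therefore at most $CQ_j/K$. Since $\mathcal D(j)Q_j/K\le\epsilon\beta2^{jq}$, inequality (10) gives, for every $s$,

$$\sum_{t\text{ timely}}\ \sum_{j\in\mathcal J}\mathcal D(j)\,\pi_t(1\mid j)\,|g_s-f^*|^q(j,1)\le C\epsilon\beta.\tag{12}$$

**Step 3: Part (a).** Take $\hat f_t=g_t$. Every round is timely. For small $\epsilon$, (12) verifies Assumption 2, even with a sum over actions in place of the maximum. By (11), the regret is at least $\epsilon TU/4$.

**Step 4: Part (b).** We add noisy contexts on which overfitting forces least squares to choose a timely predictor.

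Let $m=\lfloor\beta/2\rfloor$. Add $m$ contexts of probability $1/(2m)$ each, on which every reward is an independent fair sign. The remaining mass goes to a context where all rewards and predictions are zero.

For an integer $k\in[m,16T]$ and $\sigma\in\{\pm1\}^m$, let $f_{k,\sigma}$ equal $\sigma_i\sqrt{m/k}$ on the $i$-th noisy context and $g_{\lceil k/2^{12}\rceil}$ on $\mathcal J$. Let $\mathcal F$ consist of these functions and $f^*$. Then $|\mathcal F|\le1+16T2^m\le e^\beta$.

After $n\ge2m$ rounds, let $S_i$ be the sum of rewards at noisy context $i$. Let $A_n=\sum_i|S_i|$, and let $N_n$ count visits to the noisy contexts. With $v=n/(2m)\ge1$, we have $\mathbb ES_i^2=v$ and $\mathbb ES_i^4\le4v^2$. Hölder's inequality gives $\sqrt v/2\le\mathbb E|S_i|\le\sqrt v$.

Changing one round changes $A_n$ by at most $2$ and $N_n$ by at most $1$. By McDiarmid's inequality, outside an event of probability $4Te^{-m/200}$,

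$$\tfrac14\sqrt{mn}\le A_n\le\sqrt{mn},\qquad n/4\le N_n\le n\qquad(2m\le n\le T).\tag{13}$$

Let $E_s(n)$ be the squared loss of $g_s$ on visits to $\mathcal J$ in the first $n$ rounds. Its increments lie in $[0,4]$. Let $\bar E_s(n)$ be the sum of their conditional means. By Lemma 11, outside an event of probability $Te^{-m/256}$,

$$E_s(n)\le2\bar E_s(n)+m/64\qquad\text{for all }s,n.\tag{14}$$

Since $\beta\ge C\log T$, (13) and (14) hold together with probability at least $1/2$. On this event we show by induction that every round after $2m$ is timely.

Suppose this is true through round $n\ge2m$. The first $2m$ rounds contribute at most $64\epsilon m$ to $\bar E_s(n)$. The others contribute at most $C\epsilon\beta$, by (12). For small $\epsilon$, (14) then gives $E_s(n)\le m/32$ for every $s$.

On the noisy contexts, the best signs for index $k$ reduce the squared loss, relative to $f^*$, by

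$$G(k)=2\sqrt{m/k}\,A_n-(m/k)N_n.$$

With $r=n/k$, (13) yields

$$m\big(\sqrt r/2-r\big)\le G(k)\le m\big(2\sqrt r-r/4\big).$$

In particular $G(16n)\ge m/16$, so some member of $\mathcal F$ beats $f^*$ in total loss by at least $m/32$. As $f^*$ has zero loss on $\mathcal J$, every least squares solution is an $f_{k,\sigma}$ with $G(k)\ge m/32$. This forces $2^{-12}\le r\le64$. Hence $s=\lceil k/2^{12}\rceil$ lies in $[n/2^{18},n]$, and round $n+1$ is timely.

Each round after $2m$ is thus timely with probability at least $1/2$. Since $2m\le T/2$, (11) gives regret at least $\epsilon TU/16$.

**Step 5: Part (c).** Fix $j$, and put $m=\lfloor\beta\rfloor$, $\delta=2^{-j}/4$ and $r=2^{-jq}$. Use $m$ contexts, each of probability

$$\mu=\epsilon\min\{1/m,\ K/(rQ_j)\}.$$

At these contexts, action 1 pays $-\delta$, plus a rare payment $2\delta/r$ with probability $r$. Its mean is $\delta$, and its $L^p$ norm is at most $\delta+2\delta r^{-1/q}\le1$. All other rewards are zero.

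Let $\mathcal F$ consist of the $2^m$ functions that assign $\pm\delta$ to action 1 at these contexts and vanish elsewhere. Order it lexicographically, with $-\delta$ first.

The statistic $D_n$ is a sum over contexts, so the estimator chooses each sign separately. At any one context it chooses $-\delta$ until a rare payment has been seen there. Until then, action 1 has probability at most $\min\{1/2,\,2e^{-\eta_t\delta}/K\}$. By (9), the probability of ever seeing a rare payment at that context is at most

$$\frac{2r\mu}K\sum_te^{-\bar\eta_t\delta}\le\frac{Cr\mu Q_j}K\le C\epsilon\le\frac12.$$

The regret is therefore at least $Tm\mu\delta/4\ge cTu_j$. □

## E Proofs of the Corollaries

**Corollary 6, upper bound.** We may assume $R^\star\le T$, since the regret never exceeds $2T$. Let $\gamma=L/R^\star$. Then $\mathrm{Hot}\le R^\star$ and $Q_j\ge\min\{2^j/\gamma,T\}$, so

$$u_j\le\min\{2^{-j},B\gamma2^{j(q-2)}\}+\min\{2^{-j},(B/T)2^{j(q-1)}\}.$$

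Here $B\gamma=(BL/(T\Lambda))^{1/p}\in[1/T,1]$. Lemma 12 gives

$$TU\le CT\Lambda(B\gamma)^{p-1}+CB^{1/q}T^{1/p}\le CR^\star.$$

Now apply Theorem 4.

**Corollary 6, lower bound.** If $\mathrm{Hot}(\eta)>R^\star$, use Step 1 of Appendix D. Otherwise, by (5), $\eta$ dominates the $1$-regular schedule $\bar\eta_t=\gamma t\,\mathbf 1\{t>R^\star\}$. For $2^j\ge L$ this schedule has $Q_j\le2^{j+1}/\gamma$. With $b=(B\gamma/2)^{p-1}$, it follows that

$$u_j(\bar\eta)\ge\min\{2^{-j},\ b\,(b2^j)^{q-2}\}\qquad(2^j\ge L).$$

The condition $BL^{q+1}\le\sqrt T$ gives $1/b\ge2^{p-1}LT^{1/(2q)}$.

If $p<2$, the first $j$ with $2^j\ge1/b$ has $u_j\ge b/2$. If $p=2$, at least $\frac14\log_2T$ indices satisfy $L\le2^j\le1/b$, and each has $u_j\ge b$. In both cases $TU\ge cTb\Lambda\ge cR^\star$, and for $p<2$ a single $u_j$ suffices. The three parts of Theorem 5 give the three claims. □

**Corollary 7.** Write $\eta_t=(t/n)^\theta$, which is $\theta$-regular. If $n<1$, then $u_0=1$. If $n>T$, then $\mathrm{Hot}=T$. Both cases give linear regret.

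For $1\le n\le T$, we have $Q_j\asymp\min\{T,n2^{j/\theta}\}$. Definition 3 and Lemma 12 give

$$\mathrm{Hot}\asymp\begin{cases}n^\theta T^{1-\theta},&\theta\le1,\\ n,&\theta\ge1,\end{cases}\qquad \mathrm{Cold}\asymp T^{1/p}+\begin{cases}T/n,&\theta<p-1,\\ Tn^{-1/(q-1/\theta)},&\theta>p-1.\end{cases}$$

At $\theta=p-1$, the term $T/n$ gains a factor $\log^{1/p}(en)$. Apart from that factor, the sum in (1) is minimized in order by $n=T^{\theta/(1+\theta)}$, $n=T^{1-1/(q\theta)}$ and $n=T^{\alpha(\theta)}$ in the three ranges, respectively. Its value is of order $T^{\alpha(\theta)}$.

For a geometric schedule, $\mathrm{Hot}\ge Q_0-1$, so we may assume $Q_0\le T$. Then $\lambda Q_0>1$. The schedule is therefore $1$-regular, and $Q_j\le(j+1)Q_0$. The first $j$ with $2^{jq}\ge Q_0$ has $u_j\ge cQ_0^{-1/q}/\log T$. By (1),

$$\mathcal R(\eta)\ge c\big(Q_0-1+TQ_0^{-1/q}/\log T\big)\ge cT^{q/(q+1)}/\log T.\qquad\square$$

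## F Offline Evaluation and the Minimax Benchmark

**Proof of Proposition 8.** For $t\le m$ we have $\eta_t\le1$, so $\pi_t\ge e^{-2}/K$. Given the past, each summand of $\hat V$ has mean $V$ and $p$-th absolute moment at most $(e^2K)^{p-1}$. Centering at most doubles its $L^p$ norm. The von Bahr–Esseen inequality gives

$$\mathbb E|\hat V-V|\le\frac{(2m)^{1/p}}m\cdot2(e^2K)^{1/q}\le4(e^2K/m)^{1/q}.\qquad\square$$

**The benchmark.** The following standard argument combines ideas from the lower bounds of Agarwal et al. (2012) and Bubeck et al. (2013).

Take $m$ equally likely contexts with $mK\le T$, and draw $v\in[K]^m$ uniformly. At context $i$, action $v_i$ pays $r^{-1/p}$ with probability $r=mK/(4T)$. All other rewards are zero. The class of possible mean functions has size $K^m$.

Fix any algorithm and a context $i$. Couple its run with one in which context $i$ always pays zero. The second run is independent of $v_i$, so it plays $(i,v_i)$ an expected $T/(mK)$ times. The runs therefore differ with probability at most $1/4$. Given $x_t=i$, the algorithm selects $v_i$ with probability at most $1/K+1/4\le3/4$. Its regret, averaged over $v$, is at least

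$$Tr^{1/q}/4\ge c\,(K\log|\mathcal F|/\log K)^{1/q}\,T^{1/p}.\qquad\square$$
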